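# Memory versus acceleration in stationary relaxation methods for singular saddle point problems with variable preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary relaxation methods that store $p$ vectors for consistent, possibly singular, saddle point problems. The leading block is inverted exactly, and at each step the Schur complement preconditioner may deviate from a fixed matrix by a relative amount $\eta\in(0,1)$. For every $p$ and every preconditioned condition number $\kappa$, we determine the best worst-case rate up to a constant factor, which is absolute when $\eta$ is bounded away from $1$. For fixed $p,\eta$ and $\kappa\to\infty$ the answer is exact: each additional vector multiplies the best rate by $(1+\sqrt{1-\eta^2})^2/\eta^2$. For fixed $p\ge2$, the iteration count $O(\sqrt\kappa)$ can be retained if and only if $\eta=O(\kappa^{-1/(4p-4)})$, whereas the parameterized Uzawa method requires $\eta=O(\kappa^{-1/2})$. For fixed $\eta$, order $\log\kappa\log\log\kappa$ vectors are necessary and sufficient for a stationary method to match the best linear-span method up to a constant factor.

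*2020 Mathematics Subject Classification.* 65F10, 65F08, 30C80.

*Key words and phrases.* singular saddle point problem, semi-convergence, variable preconditioner, stationary method, Schwarz lemma.

## 1. Introduction

We are concerned with the fastest relaxation methods for the consistent saddle point problem

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix},\tag{1}$$

where $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has any rank. Let $Q$ be a symmetric positive definite preconditioner for $S=B^TA^{-1}B$. We assume that the nonzero eigenvalues of $Q^{-1}S$ lie in a known interval $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$, and put $\kappa=\mu_{\max}/\mu_{\min}$.

The optimal factor of the parameterized Uzawa (PU) method is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This was shown by Bai et al. [2] for nonsingular problems and by Zheng et al. [21] for singular ones. Yun [20] reached the same factor with two one-parameter relaxation (OPR) methods by scaling $Q$, and Huang and Wang [11] found it again for a three-parameter method. By the classical Chebyshev bound, further parameters or stored vectors cannot improve it in the worst case.

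Yun also observed that a very small increase of the scaled preconditioner changes the iteration count considerably. In the opposite direction, a relative change of $1/\kappa$ already destroys convergence (see Section 4). This sensitivity suggests asking which relaxation method is best when the preconditioner is not exactly the intended one. We allow any symmetric matrices $Q_k$, one for each step, with

$$(1-\eta)Q^{-1}\preceq Q_k^{-1}\preceq(1+\eta)Q^{-1},\qquad 0<\eta<1.\tag{2}$$

This covers inner iterations for $Q$ with relative error at most $\eta$ in the $Q$-norm.

Particular methods have been analyzed under errors of this kind. Golub and Overton [7] treated the Chebyshev and second-order Richardson methods, and Golub and Ye [8] and Notay [16] treated conjugate gradients. Knyazev and Lashuk [12] showed that variable preconditioning can make conjugate gradients as slow as steepest descent. Lessard et al. [13], Cyrus et al. [5] and Gannot [6] studied gradient and momentum methods with relative gradient errors. To our knowledge, the best rate of stationary methods with a prescribed number $p\ge2$ of vectors has not been determined.

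We determine it up to a constant factor. Let $\nu_p$ be the optimal worst-case factor of the stationary $p$-vector methods defined in Section 2, and put

$$T_p=\frac{1+\nu_p}{1-\nu_p},\qquad \kappa_\eta=\kappa\,\frac{1+\eta}{1-\eta},\qquad \varphi=\arccos\eta .$$

Asymptotically, about $T_p/2$ steps reduce the error by the factor $e$. For $p\ge2$ we prove

$$e^\ell\le T_p\le 2304\,\varphi^{-4}e^\ell ,$$

where $\ell$ and an elliptic modulus $\mathsf k$ are determined by

$$\ell=(p-1)\pi\frac{K}{K'},\qquad \log\kappa_\eta=(p-1)\pi\,\frac{K+F(\varphi,\mathsf k)}{K'} .$$

Here $K,K'$ and $F$ are the complete and incomplete elliptic integrals of the first kind. The lower bound follows from a Schwarz lemma for rational functions of bounded degree.

Section 2 reduces the problem to one about rational functions. Section 3 proves the above estimate and finds the exact asymptotics of $T_p$ for fixed $p,\eta$ as $\kappa\to\infty$. Section 4 compares the optimal methods with the PU and OPR methods and with methods of unlimited memory. Section 5 contains concluding remarks.

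## 2. Preliminaries for semi-convergence analysis

A *stationary $p$-vector method* is given by $W=(w_{ij})\in\mathbb R^{p\times p}$ and $\beta,c\in\mathbb R^p$, such that $W\mathbf e=\mathbf e$ and $c^T\mathbf e=1$ for some $\mathbf e\in\mathbb R^p$. It stores $y_k^{(1)},\dots,y_k^{(p)}\in\mathbb R^n$ and computes

$$\begin{aligned}v_k&=\sum_j c_jy_k^{(j)},& x_k&=A^{-1}(b-Bv_k),\\ d_k&=Q_k^{-1}(B^Tx_k-q),\qquad& y_{k+1}^{(i)}&=\sum_jw_{ij}y_k^{(j)}+\beta_id_k .\end{aligned}\tag{3}$$

The condition on $\mathbf e$ makes $y^{(i)}=\mathbf e_iy_*$ a fixed point for each solution $(x_*,y_*)$ of (1). The coefficients may depend on $\mu_{\min},\mu_{\max}$ and $\eta$.

The *factor* $\nu$ of the method is the infimum of all $r>0$ such that $x_k-x_*=O(r^k)$ for every problem as in Section 1, every start, and every sequence satisfying (2). We let $\nu_p$ be the infimum of $\nu$ over all $p$-vector methods. The case $p=1$ is the Uzawa method, for which $T_1=\kappa_\eta$ is classical.

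After a change of variables we may assume $Q=I$. With $\hat v_k=v_k-y_*$,

$$d_k=-S\hat v_k+\varepsilon_k,\qquad \|\varepsilon_k\|\le\eta\|S\hat v_k\|,\qquad \|x_k-x_*\|_A^2=\hat v_k^TS\hat v_k .\tag{4}$$

Every such $\varepsilon_k$ is produced by some $Q_k$ satisfying (2): take $Q_k^{-1}-I$ to be a suitable multiple of a reflection. Define

$$G(z)=c^T(zI-W)^{-1}\beta,\qquad \Sigma=\bigcup_{\mu_{\min}\le\mu\le\mu_{\max}}\{\lambda\in\mathbb C:|\lambda-\mu|\le\eta\mu\}.$$

The first two lemmas use standard arguments, from the theory of multistep methods [9, 15] and from robust control [6, 13, 19].

**Lemma 2.1.** *If $\nu<r<1$, then $G$ has a pole at $1$, and $-1/G(z)\notin\Sigma$ for $|z|>r$.*

*Proof.* Let $|\lambda-\mu|\le\eta\mu$ with $\mu\in[\mu_{\min},\mu_{\max}]$. Take $A=I_2$ and $B=\sqrt\mu\,I_2$. (A decoupled zero block can be added to $B$ to make the problem singular.) Identify $\mathbb R^2$ with $\mathbb C$. Then $d_k=-\lambda\hat v_k$ is allowed by (4). The start $y_0^{(i)}=\mathbf e_i(y_*+1)$ gives

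$$\sum_{k\ge0}\hat v_kz^{-k-1}=\frac1{(z-1)(1+\lambda G(z))}.$$

The left side is holomorphic for $|z|>r$, which proves both claims. □

**Lemma 2.2.** *Let $0<r<1$ and $G(z)=\sum_{j=1}^p\beta_j/(z-w_j)$, where the $\beta_j$ are real and nonzero, $w_1=1$, and $w_2,\dots,w_p\in(-r,r)$. Suppose that $-1/G(z)\notin\Sigma$ for $|z|\ge r$. Then the method*

$$v_k=\sum_jy_k^{(j)},\qquad y_{k+1}^{(j)}=w_jy_k^{(j)}+\beta_jd_k\tag{5}$$

*is semi-convergent under (2): $(x_k,v_k)$ tends to a solution of (1) with error $O(r^k)$.*

*Proof.* Let $\mu>0$ be an eigenvalue of $S$. The characteristic polynomial of $W-\mu\beta c^T$ is $(1+\mu G(z))\prod_j(z-w_j)$, which has no zero in $|z|\ge r$. The corresponding component of $S\hat v_k$ is therefore the sum of two terms. One comes from the start and is $O(r_1^k)$ with $r_1<r$. The other is a causal convolution of the errors, with transfer function $\mu G/(1+\mu G)$. On $|z|=r$,

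$$\left|\frac{\mu G}{1+\mu G}\right|=\frac{\mu}{|\mu+1/G|}<\frac1\eta .$$

Put $X_M^2=\sum_{k\le M}r^{-2k}\|S\hat v_k\|^2$. Parseval's identity, applied to the errors truncated at step $M$, and (4) give $X_M\le C+\gamma X_M$, with $C$ and $\gamma<1$ independent of $M$. Hence $S\hat v_k$ and $d_k$ are $O(r^k)$.

By (5), $y_k^{(j)}=O(r^k)$ for $j\ge2$, and $y_k^{(1)}$ converges with error $O(r^k)$. The limit has zero residual. □

From now on let

$$\alpha=\frac\pi2-\varphi=\arcsin\eta,\qquad \lambda_-=(1-\eta)\mu_{\min},\qquad\lambda_+=(1+\eta)\mu_{\max},$$

so that $\kappa_\eta=\lambda_+/\lambda_-$. We next bound $\Sigma$ from outside and inside.

**Lemma 2.3.** *Every $\lambda\in\Sigma$ satisfies $|\arg\lambda|\le\alpha$, $\operatorname{Re}\lambda\ge\lambda_-$ and $\operatorname{Re}(1/\lambda)\ge1/\lambda_+$. Moreover, $\Sigma$ contains the lens*

$$\mathcal L=\left\{\frac{\lambda_-+\lambda_+w}{1+w}:|\arg w|\le\alpha\right\}\cup\{\lambda_-,\lambda_+\}.$$

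*Proof.* Let $D_\mu$ be the closed disc with center $\mu$ and radius $\eta\mu$. The discs $D_\mu$, $\mu\ge0$, fill the sector $|\arg\lambda|\le\alpha$. Also $D_\mu+D_{\mu'}=D_{\mu+\mu'}$, and inversion maps $D_\mu$ onto $D_{1/((1-\eta^2)\mu)}$. The first claim follows.

For $\lambda=(\lambda_-+\lambda_+w)/(1+w)\in\mathcal L$ we have

$$\lambda=\lambda_-+(\lambda_+-\lambda_-)\frac w{1+w},\qquad \frac1\lambda=\frac1{\lambda_+}+\frac{\lambda_+-\lambda_-}{\lambda_+(\lambda_-+\lambda_+w)} .$$

In each formula the last term lies in the sector. Thus $\lambda\in D_\mu$ for some $\mu\ge\mu_{\min}$, and also for some $\mu\le\mu_{\max}$. The set $\{\mu:\lambda\in D_\mu\}$ is an interval, so it meets $[\mu_{\min},\mu_{\max}]$. □

For $\Lambda>0$, choose the modulus $\mathsf k\in(0,1)$ with $\pi K/K'=\Lambda$, and define

$$\Gamma(\Lambda)=\Lambda\,\frac{F(\varphi,\mathsf k)}K .$$

We also put

$$g(t)=\log\coth\frac{|t|}2,\qquad U_*(t)=\sum_{j\in\mathbb Z}g(t-j\Lambda),\qquad \Phi(u)=\arctan(\tan\varphi\tanh u).$$

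The function $g$ is even, positive and integrable, and it is convex and decreasing on $(0,\infty)$. The function $\Phi$ is increasing and concave on $[0,\infty)$. The following lemma uses only basic properties of Jacobi's functions [1].

**Lemma 2.4.** *Write $\Gamma=\Gamma(\Lambda)$.*

(a) *For real $t$, $\ \frac12\sum_{j\in\mathbb Z}\int_{t-\Gamma/2}^{t+\Gamma/2}\operatorname{sech}(u-j\Lambda)\,du\le\varphi$, with equality at $t=0$.*

(b) $\int_0^\Lambda\Phi(U_*(t))\,dt=\frac\pi2\Gamma$.

(c) *$\Gamma$ is continuous and increasing in $\Lambda$, $0<\Gamma<\Lambda$, and $e^{-\Gamma/2}\le\alpha+e^{-\Lambda/2}$. As $\Lambda\to\infty$,*

$$\Gamma\to\Gamma_\infty:=2\log\frac{1+\sqrt{1-\eta^2}}{\eta}.$$

*Proof.* With $v=2Kt/\Lambda$,

$$\sum_j\operatorname{sech}(t-j\Lambda)=\frac{2K}\Lambda\operatorname{dn}v,\qquad \prod_j\tanh^2\frac{t-j\Lambda}2=\frac{1-\operatorname{dn}v}{1+\operatorname{dn}v}.\tag{6}$$

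Indeed, all four functions have periods $\Lambda$ and $2\pi i$. The first two have the same simple poles and residues, and change sign under $t\mapsto t+\pi i$. The last two have the same zeros and poles, are nonnegative on $\mathbb R$, and are inverted by this shift. Liouville's theorem gives (6).

(a) The function $\operatorname{dn}$ is even, $2K$-periodic and decreasing on $[0,K]$, and clearly $0<\Gamma<\Lambda$. So the expression is largest at $t=0$, where it equals $\operatorname{am}(K\Gamma/\Lambda)=\varphi$.

(b) By (6), $\tanh U_*=\operatorname{dn}v$. The substitution $\psi=\operatorname{am}v$ gives

$$\frac{\partial}{\partial\varphi}\int_0^{2K}\arctan(\tan\varphi\operatorname{dn}v)\,dv=\int_0^\pi\frac{d\psi}{1-\mathsf k^2\sin^2\varphi\sin^2\psi}=\frac\pi{\sqrt{1-\mathsf k^2\sin^2\varphi}} .$$

Hence the integral over $v$ is $\pi F(\varphi,\mathsf k)$, which proves (b).

(c) Continuity is clear. In the equality in (a), the integrands with $j\ne0$ decrease as $\Lambda$ increases, and their sum tends to zero. So $\Gamma$ increases to the solution of $\int_0^{\Gamma/2}\operatorname{sech}u\,du=\varphi$, that is, of $\operatorname{sech}(\Gamma/2)=\eta$. Finally,

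$$\alpha=\int_{\Gamma/2}^{\Lambda/2}\sum_j\operatorname{sech}(u-j\Lambda)\,du\ge\int_{\Gamma/2}^{\Lambda/2}e^{-u}\,du .\qquad\square$$

## 3. Optimal semi-convergence rate of stationary $p$-vector methods

Throughout this section $p\ge2$ and $N=p-1$. We begin with an extremal property of equally spaced points. Related properties are known for Blaschke products [17] and for the minimum of a potential [10].

**Lemma 3.1.** *For all $t_1,\dots,t_N\in[0,N\Lambda]$,*

$$\int_0^{N\Lambda}\Phi\Big(\sum_{j=1}^Ng(t-t_j)\Big)dt\le\frac\pi2N\,\Gamma(\Lambda).$$

*Proof.* Order the points, extend them by $t_{j+N}=t_j+N\Lambda$, and put $U=\sum_{j\in\mathbb Z}g(\cdot-t_j)$ and $J=[0,N\Lambda]$. By Lemma 2.4(b), it suffices to prove $\int_J\Phi(U)\le\int_J\Phi(U_*)$. We have $\int_JU=\int_JU_*$ and

$$\Phi(u)=\int_0^\infty\big(u-(u-s)_+\big)\,(-\Phi''(s))\,ds .$$

So it is enough to show

$$\int_J(U-s)_+\ge\int_J(U_*-s)_+\qquad(s>0).\tag{7}$$

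This is immediate if $s\le\min U_*$. Otherwise choose $a\in(0,\Lambda)$ with $U_*(a/2)=s$. Since $U_*$ is even and decreases on $(0,\Lambda/2]$, the right side of (7) is $N\int_{-a/2}^{a/2}(U_*-s)$.

Let $(t_j')$ minimize $\sum_{j=1}^N(t'_j-t_j)^2$ subject to $t'_{j+N}=t'_j+N\Lambda$ and $t'_{j+1}-t'_j\ge a$. The optimality conditions give

$$t'_j-t_j=\gamma_{j-1}-\gamma_j,$$

where $\gamma_j\ge0$ is $N$-periodic and vanishes unless $t'_{j+1}-t'_j=a$. Put $E=\bigcup_j[t'_j-a/2,\,t'_j+a/2]$, so that $|E\cap J|=Na$.

Since $a<\Lambda$, each component of $E$ comes from finitely many indices $i\le j\le i'$, and $\gamma_{i-1}=\gamma_{i'}=0$. It follows that $t'_i\le t_i\le\dots\le t_{i'}\le t'_{i'}$. Thus $t_j$ and $t_j'$ always lie in the interior of the same component.

The periodic function $V=g*1_E=\int_{\mathbb R}g-g*1_{\mathbb R\setminus E}$ is smooth and concave in the interior of each component. Therefore

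$$\sum_{j=1}^N\big(V(t'_j)-V(t_j)\big)\le\sum_{j=1}^NV'(t_j)(\gamma_{j-1}-\gamma_j)=\sum_{j=1}^N\gamma_j\big(V'(t_{j+1})-V'(t_j)\big)\le0 .$$

Consequently

$$\int_{E\cap J}U=\sum_{j=1}^NV(t_j)\ge\sum_{i\in\mathbb Z}\int_{-a/2}^{a/2}\sum_{j=1}^Ng(t'_{j+i}-t'_j+t)\,dt\ge N\int_{-a/2}^{a/2}U_* .$$

The last step is Jensen's inequality: for $i\ne0$, the $N$ arguments of $g$ have the same sign and have mean $i\Lambda+t$. Subtracting $Nas$ proves (7). □

The next theorem is the main tool. The ordinary Schwarz lemma would give the bound $(1+2\varphi/\pi)\ell$, regardless of the degree.

**Theorem 3.2.** *Let $f$ be a real rational function of degree at most $p$ that maps $\operatorname{Re}\zeta>0$ into the open sector $\{w\neq0:|\arg w|<\pi-\alpha\}$. If $0<\zeta_1<\zeta_2$ and $\ell=\log(\zeta_2/\zeta_1)$, then*

$$\log\frac{f(\zeta_2)}{f(\zeta_1)}\le\ell+N\,\Gamma(\ell/N).$$

*Proof.* We may replace $f(\zeta)$ by $f((\zeta+\epsilon)/(1+\epsilon\zeta))$ and let $\epsilon\downarrow0$ at the end. So assume that the hypothesis holds on the closed half-plane, including $\infty$. Then $\psi(\xi)=\arg f(i\xi)$ is continuous and odd, and it vanishes at $0$ and $\pm\infty$.

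The Schwarz integral formula for $\log f$, which is Bode's gain–phase relation [3], gives

$$\log\frac{f(\zeta_2)}{f(\zeta_1)}=\frac2\pi\int_{\mathbb R}\psi(e^t)\rho(t)\,dt,\qquad \rho(t)=\frac{e^{2t}}{e^{2t}+\zeta_1^2}-\frac{e^{2t}}{e^{2t}+\zeta_2^2}.$$

Here $0\le\rho\le1$ and $\int\rho=\ell$. Let $\mathcal E=\{t:\psi(e^t)>\pi/2\}$. Among weights with these two properties, the integral of $(\psi-\pi/2)_+$ is maximized by the indicator function of a set. It therefore suffices to prove

$$\int_E\Big(\psi(e^t)-\frac\pi2\Big)dt\le\frac\pi2N\,\Gamma(\ell/N)\qquad\text{for }E\subset\mathcal E,\ |E|\le\ell .\tag{8}$$

We may assume that $\mathcal E$ is nonempty.

Write $f=P_1/P_2$ with coprime real polynomials. For real $\xi$, put

$$H(\xi)=\operatorname{Im}\big(e^{i\alpha}P_1(i\xi)P_2(-i\xi)\big)=|P_1(i\xi)P_2(i\xi)|\,\sin(\psi(\xi)+\alpha).$$

This is a real polynomial of degree at most $2p$, positive at $0$ and near $\pm\infty$. For $t\in\mathcal E$ we have $H(e^t)>0>H(-e^t)$. Hence $H$ has at least two negative roots, and at most $2N$ roots outside $(-\infty,0)$, counted with multiplicity.

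We group the latter into pairs. A nonreal root is paired with its conjugate. The positive roots are even in number and are paired consecutively, so that $H\le0$ between the members of a pair. In both cases, no number $e^t$ with $t\in\mathcal E$ lies strictly between the moduli of two paired roots.

For $t\in\mathcal E$, define

$$u(t)=\frac12\log\frac{-H(-e^t)}{H(e^t)}=\operatorname{artanh}\Big(\tan\alpha\,\tan\big(\psi(e^t)-\tfrac\pi2\big)\Big).$$

Then $\psi(e^t)-\pi/2=\Phi(u(t))$. Factoring $H$ and dropping the negative roots, whose contributions are negative, we get

$$u(t)=\frac12\sum_{H(w)=0}\log\left|\frac{e^t+w}{e^t-w}\right|\le\frac12\sum_{\substack{H(w)=0\\ w\notin(-\infty,0)}}g(t-\log|w|).$$

Now let $\chi(t)=|E\cap(-\infty,t)|$. This map does not increase distances, and it carries Lebesgue measure on $E$ to Lebesgue measure on $[0,|E|]$. It sends the two numbers $\log|w|$ of the $j$th pair to a single point $t_j\in[0,\ell]$. If there are fewer than $N$ pairs, add arbitrary points $t_j\in[0,\ell]$. Since $g$ is positive and decreases with distance,

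$$\int_E\Phi(u(t))\,dt\le\int_E\Phi\Big(\sum_{j=1}^Ng(\chi(t)-t_j)\Big)dt\le\int_0^\ell\Phi\Big(\sum_{j=1}^Ng(t-t_j)\Big)dt .$$

Lemma 3.1 with $\Lambda=\ell/N$ gives (8). □

In the other direction, we turn a rational function of bounded phase into a method.

**Lemma 3.3.** *Let $0<\delta\le1$, $R=48/(\varphi^2\delta)$ and $0<\theta<R^{-2}$. Let*

$$h(\zeta)=\prod_{j=1}^N\frac{\zeta+a_j}{\zeta+b_j},\qquad 0<a_1<b_1<\dots<a_N<b_N,$$

*satisfy $\arg h(i\xi)\le\varphi$ for $\xi>0$, and suppose that*

$$\frac{h(1/R)}{h(R\theta)}\ge(1+\delta)^2\kappa_\eta\theta .\tag{9}$$

*Then a method of the form (5) satisfies the hypotheses of Lemma 2.2 with $r=(1-\theta)/(1+\theta)$. In particular, $T_p\le1/\theta$.*

*Proof.* Define

$$\sigma(\zeta)=\frac{\zeta+R\theta}{1+R\zeta},\qquad \Psi(\zeta)=\frac{\lambda_-}{1+\delta}\cdot\frac{1-\zeta/\theta}{1-\zeta}\cdot\frac{h(\sigma(\zeta))}{h(R\theta)},\qquad G(z)=-1\Big/\Psi\Big(\frac{z-r}{z+r}\Big).\tag{10}$$

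The function $\Psi$ has degree $p$, a pole at $1$, and simple zeros at $\theta$ and at $N$ negative points. So $G$ has the form required in Lemma 2.2. It remains to show that $\Psi$ omits $\Sigma$ on the closed right half-plane, including $\infty$. Put $L=2/\varphi>1$. We use the three inequalities of Lemma 2.3 in three regions.

*Case 1: $|\zeta|\le L\theta$.* Put $\gamma=L/R=\varphi\delta/24<1/2$. Then $|\zeta|\le\gamma$ and

$$\left|\frac{\sigma(\zeta)-R\theta}{\sigma(\zeta)+R\theta}\right|=\frac{(1-R^2\theta)|\zeta|}{|2R\theta+(1+R^2\theta)\zeta|}\le\frac\gamma2 .$$

Since $0\le\arg h(i\xi)\le\varphi$ for $\xi>0$, the function $h$ maps the right half-plane into itself. The Schwarz lemma gives $|h(\sigma(\zeta))/h(R\theta)-1|\le2\gamma$. Also $|(1-\zeta)^{-1}-1|\le2\gamma$. Hence

$$\operatorname{Re}\frac{\Psi(\zeta)}{\Psi(0)}\le1+6\gamma(1+L)<1+\delta,$$

that is, $\operatorname{Re}\Psi(\zeta)<\lambda_-$.

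*Case 2: $|\zeta|\ge1/L$.* We have $\sigma(\theta/\zeta)=\theta/\sigma(\zeta)$. So $\Psi(\infty)/\Psi(\theta/\zeta)$ has the same form as $\Psi(\zeta)/\Psi(0)$, with $h$ replaced by $1/h(\theta/\cdot)$. The estimate of Case 1 yields $\operatorname{Re}(\Psi(\infty)/\Psi(\zeta))<1+\delta$ in the present region. By (9), $\Psi(\infty)\ge(1+\delta)\lambda_+$, and so $\operatorname{Re}(1/\Psi(\zeta))<1/\lambda_+$.

*Case 3: $\zeta=\xi e^{i\psi}$ with $L\theta\le\xi\le1/L$.* By symmetry let $0\le\psi\le\pi/2$. The maximum principle in the first quadrant gives $0\le\arg h(\sigma)\le(2\varphi/\pi)\arg\sigma$. Both $\arg\frac{\zeta-\theta}{1-\zeta}$ and $\arg\sigma(\zeta)$ increase from $0$ with $\psi$, because

$$\operatorname{Re}\Big(\frac\zeta{\zeta-\theta}+\frac\zeta{1-\zeta}\Big)>\frac12-\frac12=0,\qquad \tan\arg\sigma=\frac{(1-R^2\theta)\xi\sin\psi}{R\theta+R\xi^2+(1+R^2\theta)\xi\cos\psi}.$$

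Evaluating them at $\psi=\pi/2$ gives

$$0\le\arg(-\Psi(\zeta))\le\frac\pi2+\varphi+\Delta(\theta/\xi)+\Delta(\xi),\qquad \Delta(t)=\arctan t-\frac{2\varphi}\pi\arctan Rt .$$

For $0<t\le\varphi/2$ we have $\frac{2\varphi}\pi\arctan Rt\ge\frac\varphi2\min\{Rt,1\}\ge t$, so $\Delta(t)<0$. Thus $\arg(-\Psi)<\pi-\alpha$, which means $|\arg\Psi|>\alpha$. □

We can now prove the main result.

**Theorem 3.4.** *Let $p\ge2$, $\kappa\ge1$ and $0<\eta<1$. Let $\ell>0$ be the unique solution of*

$$\ell+(p-1)\,\Gamma\Big(\frac\ell{p-1}\Big)=\log\kappa_\eta .\tag{11}$$

*Then*

$$e^\ell\le T_p\le2304\,\varphi^{-4}e^\ell .$$

*The upper bound holds for an explicit semi-convergent method of the form (5).*

*Proof.* By Lemma 2.4(c), the left side of (11) increases continuously from $0$ to $\infty$, so $\ell$ is well defined.

Consider any $p$-vector method with $\nu<r<1$. Put $\theta=(1-r)/(1+r)$ and

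$$\Psi(\zeta)=-1\Big/G\Big(r\,\frac{1+\zeta}{1-\zeta}\Big),\qquad f=\frac{\lambda_--\Psi}{\lambda_+-\Psi}.$$

By Lemmas 2.1 and 2.3, $\Psi$ omits $\mathcal L$ in the right half-plane. So $f$ satisfies the hypothesis of Theorem 3.2. Since $G(1)=\infty$ and $G(\infty)=0$, we have $f(\theta)=1/\kappa_\eta$ and $f(1)=1$. Theorem 3.2 now gives $\log(1/\theta)\ge\ell$, which is the lower bound.

For the upper bound, we space zeros and poles geometrically, as in Oustaloup's approximation of fractional powers [18]. For $\Lambda>0$ and $\Gamma=\Gamma(\Lambda)$, let

$$h_\Lambda(\zeta)=\prod_{j=1}^N\frac{\zeta+e^{(j-1/2)\Lambda-\Gamma/2}}{\zeta+e^{(j-1/2)\Lambda+\Gamma/2}} .$$

Let $E\subset[0,N\Lambda]$ be the union of the $N$ intervals of length $\Gamma$ with centers $(j-\frac12)\Lambda$. By Lemma 2.4(a),

$$\arg h_\Lambda(ie^t)=\frac12\int_E\operatorname{sech}(t-u)\,du\le\varphi .$$

Moreover,

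$$\log\frac{h_\Lambda(e^{N\Lambda})}{h_\Lambda(1)}=N\Gamma-\int_E\Big(\frac1{1+e^u}+\frac1{1+e^{N\Lambda-u}}\Big)du\ge N\Gamma-\log4 .$$

Apply Lemma 3.3 with $\delta=1$, $\Lambda=\ell/N$, $\theta=e^{-\ell}R^{-2}$ and $h(\zeta)=h_\Lambda(\zeta/(R\theta))$. The left side of (9) is at least $e^{N\Gamma}/4$. By (11), the right side is $4e^{N\Gamma}/R^2$. Since $R>4$, condition (9) holds, and $T_p\le R^2e^\ell=2304\,\varphi^{-4}e^\ell$. □

For ill-conditioned problems, the value of one more vector can be found exactly.

**Theorem 3.5.** *For $p\ge2$, $\kappa\ge1$ and $0<\eta<1$,*

$$\frac{\kappa_\eta}{T_p}\le\left(\frac{1+\sqrt{1-\eta^2}}{\eta}\right)^{2(p-1)} .$$

*For fixed $p$ and $\eta$, the left side tends to the right side as $\kappa\to\infty$.*

*Proof.* The right side is $e^{N\Gamma_\infty}$, so the inequality follows from Theorem 3.4 and $\Gamma\le\Gamma_\infty$.

For the limit, fix $\Lambda>0$ and $\delta\in(0,1]$. Put $\theta=(1+\delta)^{-3}e^{N\Gamma(\Lambda)}/\kappa_\eta$ and $h(\zeta)=h_\Lambda(\zeta/\sqrt\theta)$. As $\kappa\to\infty$, we have $\theta\to0$, and the left side of (9) tends to $h_\Lambda(\infty)/h_\Lambda(0)=e^{N\Gamma(\Lambda)}$. So Lemma 3.3 applies for large $\kappa$, and

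$$\liminf_{\kappa\to\infty}\frac{\kappa_\eta}{T_p}\ge(1+\delta)^{-3}e^{N\Gamma(\Lambda)} .$$

Let $\delta\to0$ and $\Lambda\to\infty$. □

## 4. Comparison with other methods

We first find how accurate the preconditioner must be when the memory is fixed. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

**Corollary 4.1.** *For $p\ge2$ and $0<\eta\le1/2$,*

$$T_p\asymp\max\{\sqrt\kappa,\ \eta^{2(p-1)}\kappa\},$$

*with constants depending only on $p$. For fixed $p\ge 2$ and $\kappa\to\infty$, $T_p=O(\sqrt\kappa)$ holds if and only if $\eta=O(\kappa^{-1/(4p-4)})$.*

*Proof.* Lemma 2.4(c) gives $\Gamma(\Lambda)=\min\{\Lambda,2\log(1/\eta)\}+O(1)$. With $N=p-1$, equation (11) becomes

$$\min\{2\ell,\ \ell+2N\log(1/\eta)\}=\log\kappa+O(N).$$

Solve for $\ell$ and apply Theorem 3.4. In the last claim, values $\eta>1/2$ are excluded by Theorem 3.5. □

The PU method with $\omega,\tau>0$ is the two-vector method

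$$v_k=(1-\omega)v_{k-1}+\omega y_k,\qquad y_{k+1}=y_k+\tau d_k,\qquad G(z)=\frac{\omega\tau z}{(z-1)(z-1+\omega)} .$$

Its usual form stores $A^{-1}(b-Bv_k)$ in place of $v_k$. The OPR methods of [20] with scaled preconditioner $sQ$ are the cases $\tau=1/(\omega s)$ and $\tau=1/s$.

The classical optimal parameters satisfy $\omega\tau(\mu_{\min}+\mu_{\max})=2(2-\omega)$. For them, $-1/G(-1)=(1+1/\kappa)\mu_{\max}$, so $\nu\ge1$ whenever $\eta\ge1/\kappa$. The next theorem limits what other parameters and scalings can achieve.

**Theorem 4.2.** *For all $\omega,\tau>0$, the factor of the PU method under (2) satisfies*

$$1-\nu\le\frac{1-\eta}{\eta\kappa}.$$

*Proof.* Let $\nu<r<1$ and $a=1-\omega$. By Lemma 2.1, for $\lambda\in\Sigma$ both roots of

$$z^2-(1+a-\omega\tau\lambda)z+a$$

lie in $|z|\le r$. Take $\lambda=\mu_{\max}(1+i\eta)$ and a root $z$ of largest modulus, so that $\sqrt{|a|}\le|z|\le r$. Then

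$$\omega\tau\eta\mu_{\max}=|\operatorname{Im}(z+a/z)|\le r-a/r\le1-a/r .$$

For $\lambda=\lambda_-$ the polynomial is nonnegative at $z=r$, which gives $\omega\tau\lambda_-\ge(1-r)(1-a/r)$. Hence $(1-r)\eta\mu_{\max}\le\lambda_-$. □

Thus PU and OPR need $\eta=O(\kappa^{-1/2})$ to keep the order $\sqrt\kappa$, while the best method with the same storage tolerates $\eta=O(\kappa^{-1/4})$. For example, let $\eta=0.28$ and $\kappa\to\infty$. The speed-up of PU over the Uzawa method is then at most $(1+\eta)/(2\eta)<2.3$. By Theorem 3.5, the best speed-up is $49$ with two vectors and $2401$ with three.

Finally, consider deterministic *linear-span methods*. These compute $x_k,d_k$ as in (3), but choose any $v_k\in v_0+\operatorname{span}\{d_0,\dots,d_{k-1}\}$, possibly adaptively and with unlimited memory. Put

$$\ell_\infty=\frac\pi{\pi+2\varphi}\log\kappa_\eta,\qquad r_\infty=\frac{e^{\ell_\infty}-1}{e^{\ell_\infty}+1}.$$

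The following benchmark comes from the classical Bernstein–Walsh argument. See [4] for related bounds for spectra in a sector.

**Lemma 4.3.** *For every linear-span method and every $k$, there are a problem, a start and preconditioners satisfying (2) for which $\|x_k-x_*\|_A\ge r_\infty^k\|x_0-x_*\|_A>0$.*

*Proof.* The function $\zeta(\lambda)=\big((\lambda_--\lambda)/(\lambda_+-\lambda)\big)^{\pi/(\pi+2\varphi)}$ maps the exterior of $\mathcal L$ conformally onto the right half-plane, with $\zeta(\infty)=1$ and $\zeta(0)=e^{-\ell_\infty}$. Let $P$ be a real polynomial of degree at most $k$ with $P(0)=1$. The maximum principle for $P\cdot((1-\zeta)/(1+\zeta))^k$ gives $\max_{\mathcal L}|P|\ge r_\infty^k$.

By the minimax theorem and Carathéodory's theorem, there are finitely many $\lambda_i\in\mathcal L$ and weights $\rho_i>0$ with sum $1$ such that $\sum_i\rho_i|P(\lambda_i)|^2\ge r_\infty^{2k}$ for all these $P$.

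Take the direct sum of the problems in the proof of Lemma 2.1 for the $\lambda_i$, with squared initial energy errors $\rho_i$. In the $i$th plane, $\hat v_k=P(\lambda_i)\hat v_0$ for one common polynomial $P$ of the above kind. The claim follows from (4). □

Stationary methods reach the order $e^{\ell_\infty}$ with little memory.

**Theorem 4.4.** *Fix $\eta\in(0,1)$, and let $\kappa\to\infty$ with $p=p(\kappa)\ge2$. Then $T_p=O(\kappa^{\pi/(\pi+2\varphi)})$ if and only if*

$$p\ge\frac{\ell_\infty}{\pi^2}\big(\log\ell_\infty-O(1)\big).$$

*Proof.* Put $D(\Lambda)=2\varphi/\pi-F(\varphi,\mathsf k)/K$. This continuous function is positive, since the integrand of $F$ is increasing, and it tends to $2\varphi/\pi$ as $\Lambda\to\infty$. As $\Lambda\to0$, expanding $F$ and $K$ gives $D\sim\mathsf k^2\sin(2\varphi)/(4\pi)$, while $\mathsf k^2\sim16e^{-\pi^2/\Lambda}$. So $D(\Lambda)\asymp e^{-\pi^2/\Lambda}$ on $(0,\infty)$.

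Equation (11) now gives $\ell_\infty\le\ell\le2\ell_\infty$ and

$$\ell-\ell_\infty\asymp\ell\,e^{-\pi^2(p-1)/\ell}.\tag{12}$$

By Theorem 3.4, $T_p=O(e^{\ell_\infty})$ if and only if $\ell-\ell_\infty=O(1)$. If this holds, (12) gives the stated bound on $p$.

Conversely, assume that bound. Then (12) and $\ell\le2\ell_\infty$ give $\ell-\ell_\infty=O(\sqrt{\ell_\infty})$. Hence $\pi^2(p-1)/\ell\ge\log\ell_\infty-O(1)$, and a second use of (12) gives $\ell-\ell_\infty=O(1)$. □

## 5. Conclusions

With an exact preconditioner, the PU and scaled OPR methods already have the best worst-case factor. Under the perturbations (2), the best stationary method depends on the available memory, and (11) gives its rate up to the factor $2304\varphi^{-4}$, which we have not tried to optimize. For fixed $\eta$, a stationary method with bounded memory improves on the Uzawa method only by a bounded factor, whose exact limit is given by Theorem 3.5. With order $\log\kappa\log\log\kappa$ vectors, the explicit method (5), (10) has the optimal order among all linear-span methods.

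All results are worst-case statements and assume exact solves with $A$ and known spectral bounds. The lower bounds on memory concern constant coefficients. They are not claimed for methods whose coefficients change from step to step.
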